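# Posterior Concentration inside the Identified Set in Semiparametric Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the posterior is spread over the identified set in the dynamic discrete choice model of Norets and Shimizu (2022), where the shock distribution has a Gumbel mixture prior. Consider $K$ observed states, $J+1$ alternatives, generic covariates, and shocks with a positive density and analytic choice probabilities. The identified set for the utility parameters contains a ball of radius $K^{-O(1)}$, and it can even grow with $K$. In large samples, the posterior nevertheless lies within $\exp\{-K^{1/J}/(\log K)^{O(1)}\}$ of the true value. No estimator improves on the exponent $1/J$. For fixed $K$, the posterior is consistent for the set identified parameter when the shocks are a Gumbel mixture with fewer than about $JK/(J+2)$ components. The same holds for static logit models with at least four alternatives and enough states.

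## 1. Introduction

In a dynamic discrete choice model, a forward-looking agent repeatedly chooses among finitely many actions whose payoffs include unobserved shocks (Rust, 1987). With finitely many observed states and an unknown shock distribution, the utility parameters are only set identified (Norets and Tang, 2014).

Norets and Shimizu (2022), henceforth NS, give the shocks a Gumbel mixture prior with a variable number of components. They prove posterior consistency for the conditional choice probabilities (CCPs), and they use the range of posterior draws for inference on identified sets. In their Section 5.2, they leave the shape of the limiting posterior open and suggest that it does not exclude the true parameters.

General theory does not determine this shape. Under regularity conditions, the posterior converges to the conditional prior given the reduced form (Poirier, 1998; Moon and Schorfheide, 2012; Jiang, 2016). Gustafson (2014) studies the usefulness of that limit from a decision-theoretic viewpoint. Here, however, the conditional prior is defined only implicitly, through the Bellman equation and a union of mixture models. Consistency theorems for the number of components (Miller, 2022) assume identifiable mixtures. Kline and Tamer (2016), Chen, Christensen, and Tamer (2018), and Tamer and Walker (2026) take the identified set itself as the object of inference.

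In this paper, we show that for generic covariates the NS posterior selects an exponentially small part of the identified set, and that this part contains the true value. The result covers logit, nested logit, and probit shocks, arbitrary transitions, and any discount factor below one. In a version of Rust's model, the identified set contains $[0,K/3]$, while the large sample posterior has width at most $\exp\{-K/(\log K)^{O(1)}\}$. For fixed $K$, we confirm the suggestion of NS for generic covariates and give conditions under which the posterior collapses to a point.

No test separates points of the identified set, so we compare prior densities of the CCP vector. At the true parameter, $o(K)$ components reproduce all CCPs with an exponentially small error. Another $O(K)$ components with exponentially small weights remove that error, and the Dirichlet prior of NS barely penalizes such weights. The true CCP vector therefore has a very large prior density. Averaging over the covariates shows that distant parameter values contribute little to it.

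Several tools are borrowed. The random perturbation of covariates follows Spielman and Teng (2004). The averaging step is a transversality argument in the style of Kaufman (1968), and the dimension count for fixed $K$ is related to Schwarz (1978) and Wu and Verdú (2010). Rousseau and Mengersen (2011) showed that small Dirichlet parameters favor nearly empty components. Our approximation lemma combines deconvolution (Kruijer, Rousseau, and van der Vaart, 2010), moment matching (Ghosal and van der Vaart, 2001), and the cutoff functions of Hörmander (1983, Chapter I).

Sections 2 and 3 describe the model and the prior. Section 4 presents the results, and Section 5 applies them to Rust's model. Proofs omitted from the text are in the appendix.

## 2. General Model Setup

The states are $x=1,\dots,K$ and the alternatives are $j=0,\dots,J$. The discount factor $\beta\in[0,1)$ and the transition matrices $G^j$, with rows $G_x^j$, are known. The payoff is $u_\theta(x,j)+\epsilon_j$, where $\epsilon_0=0$ and $(\epsilon_1,\dots,\epsilon_J)$ is i.i.d. over time with distribution $F$. Utility is linear:
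$$u_\theta(x,j)=z_{xj}'(1,\theta),\qquad \theta\in\mathbb R^d .$$
As in NS, Section 4.2, one coefficient is fixed, and the location and scale of $F$ are free. We treat the fixed coefficient as nonrandom.

Define the surplus function $W_F(v)=\int\max\{0,v_1+\epsilon_1,\dots,v_J+\epsilon_J\}\,dF$. For a candidate *Emax* vector $Q\in\mathbb R^K$, put
$$v_{xj}=u_\theta(x,j)-u_\theta(x,0)+\beta(G_x^j-G_x^0)Q,\qquad w_x=Q(x)-u_\theta(x,0)-\beta G^0_xQ. \tag{1}$$
The Bellman equation and the CCPs of alternatives $1,\dots,J$ are
$$w_x=W_F(v_x),\qquad p_x=\nabla W_F(v_x). \tag{2}$$
Let $P(\theta,F)=(p_x)_x\in\mathbb R^{JK}$. The true values $(\theta_0,F_0)$ give the surplus $W_0$, the indices $v^0_x$, and the CCP vector $P_0=(p_x^0)_x$. The identified set $\Theta_I$ consists of all $\theta$ such that $P(\theta,F)=P_0$ for some $F$ with a positive density and finite first moments. The data $D^n$ are $n$ independent histories of fixed length $T$.

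**Assumption 1.** $F_0$ has finite first moments and a positive continuous density, and $W_0$ is real analytic.

This holds for logit, nested logit, nonsingular probit, and finite Gumbel mixtures.

**Assumption 2.** For a constant $B\ge1$ and some $\eta\in[K^{-B},1]$,
$$z_{x0}=\bar z_{x0},\qquad z_{xj}=\bar z_{xj}+\eta\,\xi_{xj}\quad(j\ge1).$$
The $\bar z_{xj}$ are nonrandom, with entries bounded by $B$. The $\xi_{xj}$ are independent, lie in the Euclidean unit ball of $\mathbb R^{d+1}$, and have densities bounded by $B$. Each state has initial probability at least $K^{-B}$.

Thus "generic" means an arbitrary bounded design with a possibly very small perturbation. The covariates are drawn once and are known to the agent and the econometrician. The pair $(\theta_0,F_0)$ does not depend on $\xi$ or $K$.

Probabilities refer jointly to $\xi$ and the data, and $\|\cdot\|$ is the maximum norm. The positive constants $c,C$ may change from line to line. They depend only on $J,d,\beta,T,B,\theta_0,F_0$, and the prior.

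## 3. Semiparametric Model and Priors

Let $Z\in\mathbb R^J$ have independent Gumbel coordinates with mean zero and unit scale. Let $\Phi_{\mu,\sigma}$ be the law of $\mu+\sigma Z$. The model is $F=\sum_{i=1}^m\omega_i\Phi_{\mu_i,\sigma_i}$, with the prior of NS, Section 4.3:
$$\Pi(m)\propto e^{-Am(\log m)^\tau},\qquad \omega\mid m\sim\text{Dirichlet}(a/m,\dots,a/m),\qquad \sigma_i=\bar\sigma\tilde\sigma_i .$$
Here $A,a>0$ and $\tau\ge0$. The variables $\mu_{ij}$, $\log\tilde\sigma_i$, and $\log\bar\sigma$ have independent priors that are fixed finite mixtures of normals. The parameter $\theta$ is independent of $F$ and has a positive continuous prior density. The prior does not depend on $K$ or $n$.

## 4. Approximation Results and Asymptotics

Assumptions 1 and 2 are maintained throughout.

### 4.1 Approximation Results

The contraction property of the Bellman operator gives $\|v_x\|\le2\|u_\theta\|/(1-\beta)$ for every $F$. Choose $V$ so that this bound is at most $V-1$ for all admissible covariates and all $\|\theta-\theta_0\|\le1$. Write $\mathcal V_i=[-V-i,V+i]^J$.

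**Lemma 1.** *There are a constant $b_0$ and a function $\bar W$, equal to $W_0$ minus a constant on $\mathcal V_5$, with the following property. For every large integer $k$, some Gumbel mixture $F$ with $m_k=\lceil k^J(\log k)^{b_0}\rceil$ components satisfies*
$$\sup_{\mathcal V_0}\big(|W_F-\bar W|+\|\nabla W_F-\nabla\bar W\|\big)\le e^{-k}.$$
*Its locations lie in a fixed cube, and its scales all equal $(\log k)^{-C}$.*

Call points *$h$-separated* if their pairwise distances are at least $h$. The next lemma shows that $\theta$ is not point identified.

**Lemma 2.** *For $h\in(0,1]$, the points $v^0_x$ are $h$-separated with probability at least $1-CK^5h/\eta$. On that event, $\Theta_I$ contains the ball of radius $ch^{J+1}$ around $\theta_0$.*

For each $K$, therefore, $\theta_0$ is almost surely interior to $\Theta_I$. Taking $h=K^{-B-6}$ gives a ball of radius $cK^{-C}$ with probability at least $1-C/K$.

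### 4.2 Prior Mass near the True CCPs

The following lower bounds hold for every realization of the covariates.

**Lemma 3.** *There are constants $C_0,C_1\ge1$ such that:*

*(i) For all large $k$, $\ \Pi(\|P-P_0\|\le C_1e^{-k})\ge e^{-Ckm_k}$.*

*(ii) Suppose that $h\le\min(c,1/K)$, the $v_x^0$ are $h$-separated, and $C_0\log(1/h)\le k\le1/h$. Then for every $r\in(0,e^{-k}]$,*
$$\Pi\big(\|\theta-\theta_0\|\le e^{-k},\ \|P-P_0\|\le r\big)\ge(re^k)^{JK}\exp\Big\{-Ckm_k-C(K+m_k)\big(\log\tfrac1h\big)^{\max(\tau,2)}\Big\}.$$

Part (ii) remains valid as $r\to0$ with $k$ fixed, so it bounds a prior density. The next lemma bounds the contribution of distant $\theta$ to that density.

**Lemma 4.** *For $\delta\in(0,1]$ and $s>0$,*
$$E_\xi\int_{\|\theta-\theta_0\|>\delta}e^{-\|P(\theta,F)-P_0\|_2^2/s^2}\,d\Pi\le\Big(\frac{Cs}{\eta\delta}\Big)^{JK}.$$

Let $\ell(P)$ denote the log likelihood ratio of $P$ to $P_0$.

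**Lemma 5.** *Let $n\ge C$ and $\Lambda\ge1$. Given $\xi$, the following hold with probability at least $1-JK/\Lambda-4TK^{B+1}/n$:*
$$\ell(P)\le4\Lambda-\frac{n}{16K^B}\|P-P_0\|_2^2\ \text{ for all }P,\qquad \ell(P)\ge-C\Lambda\ \text{ for }\|P-P_0\|\le n^{-1/2}.$$

### 4.3 Posterior Concentration

**Theorem 1.** *There are constants $b$ and $C$ with the following property. Let*
$$\rho_K=\exp\{-K^{1/J}/(\log K)^b\}.$$
*For all $K\ge C$, $n\ge1$, and $\delta\in(0,1]$, with probability at least $1-C/\log K$,*
$$\Pi\big(\|\theta-\theta_0\|>\delta\mid D^n\big)\le\left(\frac{K^C\,(n^{-1/2}+\rho_K)^{1-1/\log K}}{\delta}\right)^{JK}. \tag{3}$$

Up to a polynomial factor in $K$, the posterior contracts at nearly the parametric rate until $n$ reaches $\rho_K^{-2}$. It continues to contract long after it has entered the identified set.

*Proof.* If $n<K^{B+2}$, the right side of (3) exceeds one for a suitable $C$. Otherwise put
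$$r=n^{-1/2},\qquad \pi_r=\Pi(\|P-P_0\|\le r),\qquad h=K^{-B-6},\qquad k^*=\lceil K^{1/J}/(\log K)^b\rceil,$$
with $b=b_0+2$. Then $m_{k^*}=o(K/\log K)$. We claim that on the separation event of Lemma 2,
$$r^{JK}/\pi_r\le\big(C(r+\rho_K)^{1-1/\log K}\big)^{JK}. \tag{4}$$

If $r\ge C_1e^{-k^*}$, let $k$ be the least integer with $C_1e^{-k}\le r$. Then $\log K\le k\le k^*$, and Lemma 3(i) gives $\pi_r\ge e^{-kK/\log K}\ge(cr)^{K/\log K}$.

If $r<C_1e^{-k^*}$, apply Lemma 3(ii) with $k=k^*$ and radius $r/C_1$. Since $k^*$ grows faster than every power of $\log K$, we obtain $\pi_r\ge(re^{k^*}/C_1)^{JK}e^{-k^*K/\log K}$. Both cases give (4).

Now use Lemma 5 with $\Lambda=K\log K$. Use Lemma 4 with $s=4K^{B/2}r$, together with Markov's inequality at $K$ times the bound. With probability at least $1-C/\log K$,
$$\frac{\int_{\|\theta-\theta_0\|>\delta}e^{\ell}\,d\Pi}{\int e^\ell\,d\Pi}\le Ke^{CK\log K}\Big(\frac{CK^{3B/2}}{\delta}\Big)^{JK}\frac{r^{JK}}{\pi_r}.$$
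Substituting (4) proves (3). ∎

### 4.4 A Fixed Number of States

**Theorem 2.** *Fix $K$ and $\delta>0$, and let $n\to\infty$.*

*(i) Let $U\subset\mathbb R^d$ be open. On the event that $U$ meets $\Theta_I$,*
$$\Pi(\|\theta-\theta_0\|>\delta\mid D^n)\big/\Pi(\theta\in U\mid D^n)=O_p(1).$$

*(ii) Suppose $F_0$ is a Gumbel mixture with $m$ components and $d_m:=d+(J+2)m-1<JK$. Then*
$$\Pi(\|\theta-\theta_0\|>\delta\mid D^n)=O_p\big(n^{-(JK-d_m)/2}\big).$$

*(iii) Suppose the shocks are logit, $\beta=0$, $J\ge3$, and $K>2(d+J+1)/(J-2)$. Then $d_m<JK$ for $m=\lfloor K/2\rfloor+1$, and the conclusion of (ii) holds with this $m$.*

Part (i) implies that every neighborhood of $\theta_0$ retains posterior probability bounded away from zero, in probability. It also gives a dichotomy. If the posterior probability of one open set meeting $\Theta_I$ vanishes, then the posterior collapses to $\theta_0$.

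*Proof.* Assume $\delta\le1$ and let $r=n^{-1/2}$. Lemmas 4 and 5 give $\int_{\|\theta-\theta_0\|>\delta}e^\ell d\Pi=O_p(r^{JK})$. By the lower bound in Lemma 5, it remains to bound prior probabilities from below.

(i) Take $\theta'\in U\cap\Theta_I$. Lemma 5 of NS states that, with finitely many states, a distribution with a positive density and finite first moments can be replaced by a finite Gumbel mixture without changing the CCPs. Hence $P_0=P(\theta',F')$ for some $F'$ satisfying Assumption 1.

The $p_x^0$ are almost surely distinct, by Lemma 2 and (A.3) in the appendix. The indices under $(\theta',F')$ are therefore distinct too. Apply Lemma 3(ii) to $(\theta',F')$, with $h$ small and $k=\lceil C_0\log(1/h)\rceil$. This gives $\Pi(\theta\in U,\|P-P_0\|\le r)\ge c(\xi)r^{JK}$ for small $r$, with $c(\xi)>0$.

(ii) We may discard components with zero weight. By (A.1), the CCPs are locally Lipschitz in the $d_m$ parameters. Hence $\Pi(\|P-P_0\|\le r)\ge cr^{d_m}$.

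(iii) By the argument for (ii), it suffices to match $P_0$ at $\theta_0$ with $m$ components. Let $t_x=\sum_{j\ge1}e^{v^0_{xj}}$. Under logit,
$$p_{x0}=\int_0^1y^{t_x}\,dy,\qquad p_{xj}=(1-p_{x0})e^{v_{xj}^0}/t_x .$$
By Lemma 1 of NS, a component with unit scale and equal locations satisfies the second formula with $p_{x0}=y^{t_x}$. Its location can be chosen to give any $y\in(0,1)$.

Enlarge $\{t_x\}$ to a set of $2m-1$ distinct positive exponents. By Descartes' rule, $1$ and the corresponding powers of $y$ form a Chebyshev system on $[0,1]$. For a Chebyshev system of $2m$ continuous functions, some quadrature with $m$ interior nodes and positive weights reproduces their Lebesgue integrals (Karlin and Studden, 1966, Chapter II). This quadrature is the required mixture. The condition on $K$ gives $d_m<JK$. ∎

### 4.5 Optimality of the Exponent

Let $\mathcal F$ consist of the distributions with two properties. Their density is at least half the logit density. Their surplus differs from the logit surplus by a function that is analytic and bounded by one on $\{v\in\mathbb C^J:\|\operatorname{Im}v\|<1\}$.

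The constants in Theorem 1 use $F_0$ only through a lower bound on its density and Cauchy bounds on a fixed cube. They are therefore uniform over $F_0\in\mathcal F$ and $\|\theta_0\|\le1$.

**Theorem 3.** *Let $\beta=0$, $K=k^J$, $\eta\le K^{-4}$, and $\bar z_{x0}=0$. Suppose that the vector $\bar v_x$ of first coordinates of $\bar z_{x1},\dots,\bar z_{xJ}$ runs over the grid $\{1/k,\dots,1\}^J$. For large $K$, every possibly randomized estimator based on the covariates and the exact vector $P_0$ satisfies*
$$\sup_{\|\theta_0\|\le1,\ F_0\in\mathcal F}\Pr\big(\|\hat\theta-\theta_0\|\ge e^{-15JK^{1/J}}\big)\ge1/3 .$$

Thus the NS posterior, which does not impose membership in $\mathcal F$, attains the best accuracy possible over $\mathcal F$ up to logarithmic factors in the exponent.

### 4.6 Inference for Identified Sets

In their Section 5.4, NS approximate a credible set for the identified set by the range of selected posterior draws. Consider $L$ draws, each with the posterior as its marginal distribution and with arbitrary dependence.

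For large $K$ and $n\ge\rho_K^{-2}$, take $\delta=\rho_K^{1/2}$ in (3). On the event of Theorem 1, all $L$ draws lie within $\rho_K^{1/2}$ of $\theta_0$ with conditional probability at least $1-L\rho_K^{JK/3}$. To cover even the ball in Lemma 2, one therefore needs
$$L\ge\exp\{cK^{1+1/J}/(\log K)^b\}.$$
This holds for a perfect sampler. It concerns the approximation by draws, and it does not affect methods that compute the identified set for each CCP vector.

## 5. Application: Rust's Binary Choice Model

Let $J=d=1$. Alternative 0 is engine replacement, with zero payoff and a transition row $g$ that does not depend on $x$. Alternative 1 is maintenance, with stochastically increasing transitions $G^1$, as in Rust (1987). Take $\bar z_{x1}=-(x/K,(x/K)^3)$ and $\eta=K^{-2}$, so that $\theta$ measures the curvature of maintenance costs.

**Lemma 6.** *If $K\ge3$ and $\theta_0\in[0,K/3]$, then $\Theta_I\supset[0,K/3]$ for every $\xi$.*

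As $K$ grows, the data thus exclude no fixed nonnegative curvature. Yet by Theorem 1, when $n\ge K^{C}$ the posterior puts mass at most $K^{-K}$ outside any fixed neighborhood of $\theta_0$, with probability tending to one. In larger samples, its width falls to $\exp\{-K/(\log K)^{O(1)}\}$.

This example also shows that some genericity is necessary. Set $\eta=\beta=0$, let $F_0$ be logistic, and put $g_\theta(t)=t+\theta t^3$. For every $\theta\ge0$, the choice probability function $W_0'\circ g_{\theta_0}\circ g_\theta^{-1}$ defines a distribution that satisfies Assumption 1. Together with $\theta$, it generates $P_0$ for all $K$. No procedure can concentrate near the true value under all of these pairs.

## 6. Conclusion

For generic covariates and analytic shocks, the Gumbel mixture posterior locates the utility parameters exponentially more precisely than the identified set does, and sometimes exactly. This precision comes from the prior's preference for CCPs that few components can approximate. A narrow posterior therefore need not indicate a small identified set.

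Our results concern $\theta$ and do not cover counterfactuals that depend on $F$ outside the observed range. The constants are not explicit, and the unperturbed designs in the NS experiments fall outside Assumption 2.

## Appendix. Proofs and Intermediate Results

Write $|g|_l=\max_{|\alpha|=l}\sup|\partial^\alpha g|$. We first record four facts.

**Stability.** Let $(Q,v)$ and $(Q',v')$ solve the models $(u,F)$ and $(u',F')$. The contraction property gives
$$\|Q-Q'\|+\|v-v'\|\le C\big(\|u-u'\|+\max_x|W_F(v_x')-W_{F'}(v'_x)|\big). \tag{A.1}$$
For scales of order $s\le1$, the surplus of a Gumbel component and its gradient are $C/s$-Lipschitz in the argument, the location, and the scale. For the gradient, this holds because the location and scale derivatives of the density have $L^1$ norms at most $C/s$.

**Truncation.** Let $R=2V+10$ and $e_j=\max(\epsilon_j,\max_{0\le i\le J}\epsilon_i-R)$ for $j=0,\dots,J$. For $v\in\mathcal V_5$ and $v_0=0$, we have $\max_j(v_j+e_j)=\max_j(v_j+\epsilon_j)$. Let $\bar F$ be the law of $(e_j-e_0)_{j\ge1}$ under $F_0$, and let $\bar W$ be its surplus.

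Then $\bar W=W_0-Ee_0$ on $\mathcal V_5$, and $\bar F$ is supported in $[-R,R]^J$. The map defining $\bar F$ fixes $\mathcal V_5$ pointwise, so $\bar F$ dominates $c$ times Lebesgue measure there. Replacing $F_0$ by $\bar F$ shifts $Q$ by a constant and preserves $v^0$ and $P_0$. Let $(Q^0,w^0)$ be the solution under $(\theta_0,\bar F)$.

**Perturbation.** We use the classical formula that recovers a density from its surplus. Let $\mathcal D=(-1)^{J+1}\partial_1\cdots\partial_J\sum_j\partial_j$. Since
$$\textstyle\sum_j\partial_j\max\{0,v_1,\dots,v_J\}=1-\prod_j1(v_j<0),$$
the operator $\mathcal D$ maps this maximum to the Dirac mass. Hence, for $\psi$ that is either $C^{J+1}$ with compact support or a Schwartz function,
$$\text{the signed density }(\mathcal D\psi)(-\epsilon)\text{ has mass zero and surplus }\psi. \tag{A.2}$$

Prescribe values and gradients of size at most $\gamma$ at $h$-separated points of $\mathcal V_0$, with $h\le 1$. Multiplying affine functions by disjoint smooth bumps gives an interpolant $\psi$ supported in $\mathcal V_1$, with $|\psi|_l\le C\gamma h^{-l}$ for $l\le J+1$. If $\gamma\le ch^{J+1}$, then (A.2) shows that $W_0+\psi$ and $\bar W+\psi$ are surpluses of probability distributions. The first has a positive density, and the second is supported in $[-R,R]^J$.

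**Inversion.** We need a quantitative form of the Hotz and Miller (1993) inversion:
$$\|v-v'\|\le C\|\nabla W_0(v)-\nabla W_0(v')\|,\qquad v,v'\in\mathcal V_0. \tag{A.3}$$
Set $v_0=v_0'=0$ and let $i$ maximize $v_i-v_i'$. In the coordinates $\epsilon_j-\epsilon_i$, the choice region of $i$ at $v$ is an orthant containing its choice region at $v'$. Their difference contains a box, within a fixed bounded set, with one side at least $\|v-v'\|$ and the others equal to one. This box has probability at least $c\|v-v'\|$, which proves (A.3).

With $u(\cdot,0)$ fixed, the utilities $u=(u(x,j))_{j\ge1}$ are recovered from the indices by
$$Q=(I-\beta G^0)^{-1}\big(u(x,0)+W_0(v_x)\big)_x,\qquad u(x,j)=v_{xj}+u(x,0)-\beta(G_x^j-G_x^0)Q. \tag{A.4}$$
Call this map $u=U(v)$. Both $U$ and its derivative are $C$-Lipschitz on $\mathcal V_0^K$. By (A.3), the map $u\mapsto P_0$ has a $C$-Lipschitz inverse on the set of admissible utilities.

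### Proof of Lemma 1

Put $L=\log k$ and
$$\lambda_1=L^{-2},\qquad\lambda_2=L^{-2J-4},\qquad\sigma=\lambda_2^{J+2}.$$
Let $Sg(v)=Eg(v+\sigma Z)$ and $\|g\|_\lambda=\sum_{l\le k^5}\lambda^l|g|_l/l!$. This norm increases with $\lambda$ and is submultiplicative by Leibniz's rule.

*Step 1: a local approximate inverse of $S$.* We construct a linear operator $\mathcal T$ that enlarges supports by $O(\sigma L)$ and satisfies, for $\lambda\in\{\lambda_1,\lambda_2\}$,
$$|\mathcal Tg|_{J+1}\le C\lambda^{-J-1}\|g\|_\lambda,\qquad |S\mathcal Tg-g|_0+|S\mathcal Tg-g|_1\le Ce^{-k}\lambda^{-1}\|g\|_\lambda. \tag{A.5}$$

Represent $Z_j=\sum_{i\ge1}(E_{ij}-1)/i$, with independent standard exponentials $E_{ij}$. Let $Y_j$ be the part of the sum with $i>k^4$, and let $H=\sum_{i\le k^4}1/i$. Let $\mathcal B$ be the operator $\prod_{j\le J}\prod_{i\le k^4}(1-\sigma\partial_j/i)$, composed with a shift of each argument by $\sigma H$. Integration by parts gives $E[(g-tg')(v+tE_{ij})]=g(v)$ in one variable. Therefore $S\mathcal B=S_1$, where $S_1g(v)=Eg(v+\sigma Y)$.

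For $|t|\le k^4/2$, we have $\log Ee^{tY_j}\le t^2/k^4$. Taking $t=\pm k^2$ gives $\Pr(\|Y\|>1/k)\le Ce^{-k}$. Define $S_2$ like $S_1$, with $Y1(\|Y\|\le1/k)$ in place of $Y$. Then
$$|(S_1-S_2)g|_q\le Ce^{-k}|g|_q,\qquad|(I-S_2)g|_q\le(J\sigma/k)|g|_{q+1}.$$
Set $\mathcal N=\sum_{l=0}^{k-1}(I-S_2)^l$ and $\mathcal T=\mathcal B\mathcal N$. The support claim follows. All these operators commute, and
$$S\mathcal T-I=(S_1-S_2)\mathcal N-(I-S_2)^k. \tag{A.6}$$

Suppose $\|g\|_\lambda\le1$. The absolute coefficients of order $l$ in $\mathcal B$ sum to at most $(J\sigma H)^l/l!$. Since $\sigma H/\lambda\to0$, for $q\le k+J+1$ we get
$$|\mathcal Bg|_q\le\sum_{l\le Jk^4}\frac{(J\sigma H)^l(l+q)!}{l!\,\lambda^{l+q}}\le\frac{q!\,\lambda^{-q}}{(1-J\sigma H/\lambda)^{q+1}}\le2\,q!\,(2/\lambda)^q .$$
The last bound also holds for $g$. Use $(l+q)!\le2^{l+q}k^lq!$ for $l\le k$. For $f\in\{g,\mathcal Bg\}$, $l\le k$, and $q\le J+1$, this gives
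$$|(I-S_2)^lf|_q\le C(4J\sigma/\lambda)^l\lambda^{-q}\le Ce^{-l}\lambda^{-q}.$$
Summing over $l$ and using (A.6) proves (A.5).

*Step 2: a positive mixing distribution.* Let $\mathcal A_\lambda$ be convolution with the law of a vector whose independent coordinates are distributed as $\sum_{i\le k^5}2\lambda U_i/i$, for independent uniform $U_i$ on $[-1,1]$. This vector has norm $O(\lambda L)$. Differentiation turns convolution with the $i$th uniform factor into a divided difference of norm at most $i/(2\lambda)$. Hence $|\mathcal A_\lambda g|_l\le l!(2\lambda)^{-l}|g|_0$ for $l\le k^5$, and $\|\mathcal A_\lambda g\|_\lambda\le2|g|_0$ for bounded continuous $g$.

Apply $\mathcal A_{\lambda_1}$ to a continuous cutoff with values in $[0,1]$ that equals one on $\mathcal V_1$ and zero outside $\mathcal V_2$. The result $\chi$ equals one near $\mathcal V_0$, is supported in $\mathcal V_3$, and satisfies $\|\chi\|_{\lambda_1}\le2$. Put
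$$g_1=\chi\cdot(\bar W-\mathcal A_{\lambda_2}\bar W),\qquad g_2=\chi\cdot\mathcal A_{\lambda_2}(\bar W-S\bar W),\qquad g=g_1+g_2 .$$
By analyticity, the derivatives of order $l$ of $\bar W-\mathcal A_{\lambda_2}\bar W$ are at most $\lambda_2L\,C^{l+1}(l+1)!$ on $\mathcal V_3$. Thus $\|g_1\|_{\lambda_1}\le C\lambda_2L$. Since $\bar W$ is Lipschitz, $\|g_2\|_{\lambda_2}\le C\sigma$. Applying (A.5) to each term gives
$$|\mathcal Tg|_{J+1}\le C(1/L+\lambda_2)\to0,\qquad|S\mathcal Tg-g|_0+|S\mathcal Tg-g|_1=o(e^{-k}).$$

The function $\mathcal Tg$ is supported in $\mathcal V_4$. On that cube, the distribution with surplus $\mathcal A_{\lambda_2}\bar W$ has density at least $c$. By (A.2), $\mathcal A_{\lambda_2}\bar W+\mathcal Tg$ is therefore the surplus of a probability distribution $\nu$ on $[-R-1,R+1]^J$. Near $\mathcal V_0$, the mixture $\int\Phi_{\mu,\sigma}\,d\nu(\mu)$ has surplus
$$S\mathcal A_{\lambda_2}\bar W+S\mathcal Tg=\bar W+(S\mathcal Tg-g).$$

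*Step 3: discretization.* The univariate Gumbel density satisfies $\int|\phi(x+iy)|\,dx=1/\cos y<2$ for $|y|\le1$. Cauchy's formula gives $\|\phi^{(l)}\|_{L^1}\le2\,l!$. Hence $|W_{\Phi_{0,\sigma}}|_{l+1}\le2^Jl!\,\sigma^{-l}$.

Partition the support of $\nu$ into $O(\sigma^{-J})$ cubes of side $\sigma/(3J)$. On each cube, Carathéodory's theorem gives a positive measure with at most $(k+1)^J$ atoms and the same moments as $\nu$ up to degree $k$. By Taylor's formula in $\mu$, this replacement changes the mixture's surplus and gradient by $O(3^{-k})$. The total number of atoms is $O((k/\sigma)^J)$, which is at most $m_k$ for a suitable $b_0$. Add components with zero weight if necessary. ∎

### Proof of Lemma 2

Fix $x\ne y$, and view $f(u)=v_{x1}-v_{y1}$ as a function of the true utilities. By (A.1), $U^{-1}$ is $C$-Lipschitz. Together with the bounds on $U$, this shows that the derivative of $U^{-1}$ is bounded and $C$-Lipschitz. Since $\partial(f\circ U)/\partial v_{x1}=1$, we have $\|\nabla f\|_1\ge c$. At every admissible $u$, therefore, some coordinate $i$ has $|\partial_if|\ge c/K$.

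The coordinates of $u$ are independent and bounded, with densities at most $C/\eta$. Fix all but coordinate $i$, and split its range into $O(K)$ intervals of length at most $c'/K$, with $c'$ small. If an interval contains a point with $|\partial_if|\ge c/K$, then $|\partial_if|\ge c/(2K)$ throughout it. The set $\{|f|<h\}$ has length at most $CKh$ in that interval. Summing over intervals and coordinates gives $\Pr(|f|<h)\le CK^3h/\eta$. A union bound over pairs proves the first claim.

Now let $\|\theta-\theta_0\|\le\gamma=ch^{J+1}$. Compute $(v,w)$ from (1), using $\theta$ and the true *Emax* vector. The $v_x$ are $h/2$-separated, and both $w_x-W_0(v_x)$ and $p_x^0-\nabla W_0(v_x)$ are $O(\gamma)$. Interpolate these discrepancies by $\psi$. The distribution with surplus $W_0+\psi$ has a positive density and satisfies (2) with CCPs $P_0$. ∎

### Proof of Lemma 3

Put $\Delta=e^{-k}$. Call a mixture $F_1$ with $m_k$ components *good* if its parameters are within $\Delta^2$ of those in Lemma 1. Its surplus and gradient are then within $2\Delta$ of those of $\bar F$ on $\mathcal V_0$.

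Conditional on $\bar\sigma\in[1,2]$, the scales are independent, with densities at least $\exp\{-C(1+\log^2s)\}$ at $s\le2$. For $m\ge a$, the Dirichlet density is at least
$$c(a/m)^m\textstyle\prod_i\omega_i^{a/m-1}\ \ge\ c(a/m)^m. \tag{A.7}$$

**(i)** These bounds give probability at least $e^{-Ckm_k}$ to the event that $m=m_k$, the mixture is good, and $\|\theta-\theta_0\|\le\Delta$. On this event, (A.1) gives $\|P-P_0\|\le C_1\Delta$.

**(ii)** Let $N=(J+1)K$. Define
$$y(v,F)=\big(W_F(v_x),\nabla W_F(v_x)\big)_x\in\mathbb R^N,\qquad y^0=y(v^0,\bar F)=(w^0,P_0).$$

*Step 1: correcting components.* Let $\gamma=ch^{J+1}$ and $s=c'\gamma$, with small constants. The compact set
$$\mathcal C=\{y(v^0,\Phi_{\mu,s})-y^0:\|\mu\|\le R\}$$
is bounded in norm by a constant $C_2\ge1$.

By interpolation, each point within $2\gamma$ of $y^0$ equals $y(v^0,F)$ for some $F$ on $[-R,R]^J$. The second derivatives of this $W_F$ are at most $C$ on $\mathcal V_1$, and its gradient is globally bounded. Convolving $F$ with $\Phi_{0,s}$ therefore moves $y(v^0,F)$ by at most $Cs\le\gamma$, to a point of $y^0+\operatorname{conv}\mathcal C$. Comparing support functions gives
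$$\operatorname{conv}\mathcal C\supset[-\gamma,\gamma]^N.$$

Choose $a_1,\dots,a_N\in\mathcal C$ to maximize the absolute determinant of $\mathbf A=(a_1,\dots,a_N)$. By Cramer's rule, all points of $\operatorname{conv}\mathcal C$ have coordinates in $[-1,1]$ in this basis. Thus $\|\mathbf A^{-1}\|\le1/\gamma$ in the operator norm.

Put $\kappa=\gamma/(C_2N)$ and $M=2N+1$. The point $-\kappa\sum_{i\le N}a_i$ lies in $\operatorname{conv}\mathcal C$, so it is a convex combination $\sum_{i=N+1}^Mq_i^*a_i$ of points of $\mathcal C$. Setting $q_i^*=\kappa$ for $i\le N$ gives $\sum_{i\le M}q^*_ia_i=0$.

*Step 2: exact matching.* Choose $\zeta=h^{C}$ so that $N\zeta/(\kappa\gamma)$ is sufficiently small. Then choose $C_0$ so that $\Delta\le s\zeta/(2M)$. Both choices are possible because $h\le\min(c,1/K)$. Put $t=\Delta/\zeta\le1/(2M)$, and consider mixtures with $m=m_k+M$ components:
$$F=\Big(1-t\sum_iq_i\Big)F_1+t\sum_{i\le M}q_i\Phi_i,\qquad q\in[0,1]^M .$$
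Fix all parameters except $q_1,\dots,q_N$, subject to the following conditions:

- $\|\theta-\theta_0\|\le\Delta$, and $F_1$ is good;
- the location and scale of $\Phi_i$ are within $s\zeta$ of those defining $a_i$;
- $|q_i-q_i^*|\le\zeta$ for $i>N$.

Take any target $(Q,P)$ with $\|Q-Q^0\|\le\Delta$ and $\|P-P_0\|\le r$. Compute $(v,w)$ from (1). They are within $C\Delta$ of $(v^0,w^0)$. Equations (2) become the linear system
$$\sum_{i\le M}q_i\tilde a_i=\frac{(w,P)-y(v,F_1)}{t},\qquad\tilde a_i=y(v,\Phi_i)-y(v,F_1).$$
The right side is $O(\zeta)$, and $\|\tilde a_i-a_i\|\le C(\zeta+\Delta/s)\le C\zeta$. Hence $(\tilde a_1,\dots,\tilde a_N)$ has an inverse of norm at most $2/\gamma$. The system has a solution with $|q_i-\kappa|\le CN\zeta/\gamma<\kappa$ for $i\le N$.

The Bellman equation has a unique solution. Thus the solution map $\Psi:(q_1,\dots,q_N)\mapsto(Q,P)$, defined on $[0,1]^N$, covers the whole box of targets.

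*Step 3: volume.* Changing $(q_1,\dots,q_N)$ by a vector $q'$ changes $W_F$ and $\nabla W_F$ on $\mathcal V_0$ by at most $CNt\|q'\|$. All scales are at least $h^C$, so $|W_F|_2\le h^{-C}$. By (A.1), $\Psi$ is $\Delta h^{-C}$-Lipschitz. The preimage of the target box therefore has Lebesgue measure at least
$$\frac{(2\Delta)^K(2r)^{JK}}{(\Delta h^{-C})^N}\ge h^{CK}(r/\Delta)^{JK}. \tag{A.8}$$

*Step 4: prior probability.* Change variables from $\omega$ to $q$ and the weights of $F_1$. The Jacobian is $t^M(1-t\sum q_i)^{m_k-1}\ge t^M2^{-m}$. The $M$ correcting weights are at most $t$. By (A.7), the new variables have density at least
$$c(a/m)^m\,t^{M(a/m-1)}\,t^M2^{-m}\ge c\big(a/(2m)\big)^m\Delta^a .$$
Thus the small weights together cost only a fixed power of $\Delta$.

The restrictions on $\theta$ and $F_1$ contribute a factor of at least $e^{-Ckm_k}$. Those on the $\Phi_i$ and on $q_{N+1},\dots,q_M$ contribute at least $e^{-CK\log^2(1/h)}$. Since $m\le h^{-C}$,
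$$\Pi(m)\big(a/(2m)\big)^m\ge\exp\{-Cm(\log(1/h))^{\max(\tau,2)}\}.$$
Multiplying these bounds by (A.8) completes the proof. ∎

### Proof of Lemma 4

By Fubini's theorem, it suffices to prove the bound for fixed $(\theta,F)$ with $\|\theta-\theta_0\|>\delta$. Let $D$ be the Euclidean distance from $(1,\theta_0)$ to the line spanned by $(1,\theta)$, with nearest point $\lambda(1,\theta)$. If $D\le1/2$, then $|1-\lambda|\le D$ and $\|\theta-\theta_0\|\le2D(1+\|\theta_0\|)$. Hence $D\ge c\delta$ in all cases.

Let $e$ be the unit vector along $(1,\theta_0)-\lambda(1,\theta)$, and decompose $\xi_{xj}=t_{xj}e+\xi_{xj}^\perp$ orthogonally. Fix $\xi^\perp$. Then $P(\theta,F)$ does not depend on $t$, while $u_{\theta_0}(x,j)$ equals a constant plus $\eta Dt_{xj}$.

By inversion, $t\mapsto P_0$ has a $C/(\eta D)$-Lipschitz inverse on the admissible range of $t$. Over this range,
$$\int e^{-\|P(\theta,F)-P_0(t)\|_2^2/s^2}dt\le\Big(\frac{C}{\eta D}\Big)^{JK}\int_{\mathbb R^{JK}}e^{-\|p\|_2^2/s^2}dp\le\Big(\frac{Cs}{\eta\delta}\Big)^{JK}.$$
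The density of $\xi$ is at most $B^{JK}$, and $\xi^\perp$ ranges over a set of volume at most $C^{JK}$. ∎

### Proof of Lemma 5

Sums over $j$ in this proof include $j=0$. Let $n_{xj}$ count choices of $j$ at $x$. Put
$$n_x=\sum_jn_{xj},\qquad \bar n_x=En_x\ge nK^{-B},\qquad e_{xj}=n_{xj}-n_xp^0_{xj}.$$
Each $e_{xj}$ is a sum of martingale differences, so $\chi^2=\sum e_{xj}^2/(\bar n_xp_{xj}^0)$ has mean $JK$. Also $\operatorname{Var}n_x\le T\bar n_x$. With the stated probability, therefore, $\chi^2\le\Lambda$ and $n_x\ge\bar n_x/2$ for all $x$.

Let $H^2=\sum\bar n_x\big(\sqrt{p_{xj}}-\sqrt{p^0_{xj}}\big)^2$. The inequality $\log y\le2(\sqrt y-1)$ and Cauchy–Schwarz give
$$\ell(P)\le-H^2/2+2\sqrt\Lambda\,H\le4\Lambda-H^2/4 .$$
The upper bound follows from $H^2\ge nK^{-B}\|P-P_0\|_2^2/4$.

For the lower bound, note that $p^0_{xj}\ge c$ and $\sum n_x=\sum\bar n_x=nT$. Use $\log y\ge(y-1)-(y-1)^2$ for $y\ge1/2$. When $\|P-P_0\|\le n^{-1/2}$, this gives
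$$\ell(P)\ge\sum e_{xj}(p_{xj}-p^0_{xj})/p^0_{xj}-C\ge-C\sqrt\Lambda-C. \qquad∎$$

### Proof of Theorem 3

For $y=v-\bar v_x$, define
$$\psi_{xj}(v)=y_j\prod_{i=1}^Je^{-y_i^2}\Big(\frac{\sin\pi ky_i}{\pi ky_i}\Big)^2 .$$
Its gradient is the $j$th unit vector at $\bar v_x$ and zero at the other grid points. Its modulus is at most $Ce^{2\pi Jk}$ on the complex strip defining $\mathcal F$. Its real derivatives of order $l\le J+1$ are at most $Ck^le^{-\|v\|_2^2/2}$.

Let $\Delta=e^{-7Jk}$, and draw $q$ uniformly from $[-\Delta,\Delta]^{JK}$, independently of $\xi$. Add $\sum q_{xj}\psi_{xj}$ to the logit surplus. The logit density is at least $ce^{-C\|\epsilon\|}$. By (A.2), for large $k$ the sum is the surplus of a distribution $F_q\in\mathcal F$.

Fix $\xi$, and compare $\theta=0$ with a fixed $\theta_1$ of norm $\Delta^2$. Since $\beta=0$, we can write $P(\theta,F_q)=p(\theta)+\mathbf A(\theta)q$. At both parameter values,
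$$\|\mathbf A(\theta)-I\|\le CK^3(\eta+\Delta^2)\le1/2.$$
Moreover, $\|\mathbf A(\theta_1)-\mathbf A(0)\|\le CK^3\Delta^2$ and $\|p(\theta_1)-p(0)\|\le C\Delta^2$.

The two laws of $P$ are uniform on parallelepipeds. For a point of either one, its two $q$-coordinate vectors differ by at most $CK^3\Delta^2$. Each parallelepiped therefore has all but a fraction $CK^4\Delta$ of its volume inside the other. The total variation distance between the two laws tends to zero, uniformly in $\xi$.

Averaged over $q$ and the two parameter values, any estimator thus errs by at least $\Delta^2/2$ with probability at least $1/2-o(1)$. Finally, $\Delta^2/2\ge e^{-15Jk}$. ∎

### Proof of Lemma 6

Write $u_x=u_\theta(x,1)$ and $(Du)_x=u_x-u_{x+1}$. For $\theta\in[0,K/3]$,
$$(Du)_x\ge1/K-2K^{-2}\sqrt{1+\theta^2}>0.$$
The Bellman equation is equivalent to
$$v_x=u_x+\beta(G_x^1-g)w,\qquad w_x=W_F(v_x). \tag{A.9}$$
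For $x,y<K$, let $M_{xy}=G^1_x(\{1,\dots,y\})-G^1_{x+1}(\{1,\dots,y\})$. This matrix is nonnegative, with column sums at most one. If $Dw=\operatorname{diag}(s)Dv$ with $s_y\in[0,1]$, summation by parts shows that the first differences of (A.9) are equivalent to
$$Dv=\sum_{l\ge0}\big(\beta M\operatorname{diag}(s)\big)^lDu>0. \tag{A.10}$$
Applied to the true model, this shows that $p_x^0$ is strictly decreasing in $x$.

For any $\theta\in[0,K/3]$, set $s_y=(p_y^0+p^0_{y+1})/2$. Define $Dv$ by (A.10), and put $Dw=\operatorname{diag}(s)Dv$. Determine $v_1$ from the first equation in (A.9), which involves only differences of $w$.

Let $W'$ interpolate the points $(v_x,p_x^0)$ linearly, with exponential tails tending to zero and one. Then $W'$ is the choice probability function of a distribution with a positive density and a finite mean. Its integral over $[v_{y+1},v_y]$ is $s_y(Dv)_y$. This distribution satisfies (A.9) and generates $P_0$. ∎
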